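\documentclass[oneside,english]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,cite}
\usepackage[a4paper,left=2.0cm,right=2.0cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\calB}{\mathcal B}
\newcommand{\calV}{\mathcal V}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\frakA}{\mathfrak A}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}

\title[Control by interconnection for discontinuous MPC]{Control by interconnection for bang-bang, singular and mixed-integer model predictive control}
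\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study model predictive control in which the optimizer is a dynamical system of finite speed, interconnected with the plant. Tracking analyses of such loops usually require a Lipschitz continuous optimal feedback. We remove this requirement for plants with an additive input, a smooth strongly convex state cost and no state constraints. The input set and the input cost may be nonconvex, and the input cost may vanish. Bang-bang, singular and mixed-integer problems are thus included, with inputs understood in the relaxed sense. The controller is the gradient flow of the Lagrangian dual problem, which is convex even for a nonlinear model. If optimal predictions reduce the state cost by a fixed factor, we prove exponential stability and a closed-loop cost bound for all optimizer speeds above a threshold. The threshold depends on the drift, the state cost, the horizon and that factor, but not otherwise on the actuator. For a nonlinear drift, the result holds on a sublevel set inside an explicit ball. For observable port-Hamiltonian plants with strongly convex energy as state cost, we verify the hypothesis uniformly over bounded actuators with a common minimal authority, and obtain semiglobal stabilization for short horizons.
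\end{abstract}

\maketitle

\section{Introduction}

Model predictive control (MPC) obtains a feedback by solving an optimal control problem (OCP) at the current state of the plant \cite{GP}. Computation takes time, so in practice an iterative optimizer runs alongside the plant and its current iterate is applied. Such loops have been analyzed for discrete iterations \cite{LNK,ZTD,CBD}, including dual ascent \cite{Belg}, and for continuous-time flows \cite{NLK,YIH}. The usual argument combines a contraction estimate for the optimizer with Lipschitz continuity of the optimal control in the state. A small-gain or singular perturbation theorem then gives stability if the optimizer is fast compared with the Lipschitz constant.

Gernandt and Schaller \cite{GS} wrote the primal-dual gradient flow of a continuous-time OCP as a port-Hamiltonian system (pHs), see also \cite{vdS,IvdS}. This connects suboptimal MPC with control by interconnection. Preuster, Gernandt and Schaller \cite{PGS}, whose work is our starting point, eliminate the control from the Lagrangian, feed the plant state into the flow, and read the input off the multiplier $\lambda_0$ of the initial condition. For a linear prediction model, box constraints and the input cost $\frac\alpha2|u|^2$, they prove that a stabilizing MPC law remains stabilizing if the optimizer time constant $\eps$ is below a threshold. That threshold tends to zero with $\alpha$.

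Many actuators lie outside this theory. Power converters and on/off thrusters have finitely many input values. In actuator scheduling only one channel may be active at a time. Without an input penalty, optimal controls have bang and singular arcs. In all these cases the MPC law is in general discontinuous, and no optimizer is fast compared with its Lipschitz constant. The difficulty is real, since arbitrarily fast stable dynamics in a relay loop can sustain oscillations \cite{Frid}. For real-time MPC with a discontinuous solution map, Nurkanovi\'c, Pozharskiy and Diehl \cite{NPD} show that the tracking error stays bounded. For mixed-integer MPC, Makarow and Kirches \cite{MK} prove practical stability when the relaxed problem is solved exactly. Feasible warm starts \cite{SMR,RR} need no continuity, but they draw stability from a terminal controller and do not show that the iterates approach an optimum. We know of no result in which a discontinuous MPC law is tracked by an optimizer of fixed finite speed and exponential stability is retained.

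We prove such a result. An actuator with input matrix $B$, input set $\U$ and cost $g$ is described by the convex function $\Psi(\xi)=\sup_{u\in\U}(\xi^\top Bu-g(u))$. We carry the elimination of \cite{PGS} one step further and also minimize the Lagrangian over the predicted state. What remains is a convex functional $\Phi$ of the costate, and the closed loop is
\[
\dot x_p\in f(x_p)+\partial\Psi(\lambda_0),\qquad \eps\dot\lambda\in-\partial\Phi(\lambda)-\iota x_p ,
\]
where $\iota$ injects the plant state at the start of the horizon.

Two facts replace Lipschitz continuity. First, the optimizer is strictly passive from $-\dot x_p$ to $\dot\lambda_0$, and at this port the actuator is \emph{lossless}: it exchanges exactly the power $\frac{\mathrm d}{\mathrm dt}\Psi(\lambda_0)$. Hence only the drift $f$ calls for a separation of time scales. Second, although $\partial\Psi(\lambda_0)$ may jump, the value $\Psi(\lambda_0)$ depends on the optimality residual in a locally Lipschitz way, with a constant that is the same for every $\Psi$.

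Several ingredients are classical. The dual problem goes back to Rockafellar \cite{Rock}, and our optimality certificate is of Mangasarian's type \cite{Mang}. Brenier \cite{Bren} used concave dual problems of this kind for nonlinear evolution equations. Passivity in velocity variables is known as Krasovskii passivity \cite{KKS}, and $\Psi(\lambda_0)$ is a Lyapunov term of Lur'e--Popov type \cite{Khal}. The nominal stability condition is a form of relaxed dynamic programming \cite{GP,RA}. A finite-dimensional dual flow for analogue MPC was recently proposed in \cite{Ram}.

\medskip
\noindent\textbf{Contributions and outline.}
Section~\ref{sec:pre} fixes the setting: an additive input, a smooth strongly convex state cost, and no state constraints. Section~\ref{sec:ocp} shows that the dual problem yields the global optimum of the relaxed nonlinear OCP on an explicit ball, which is all of $\R^n$ for linear drift. It also proves the uniform estimate for $\Psi(\lambda_0)$. Section~\ref{sec:flow} establishes passivity of the flow. Section~\ref{sec:cl} contains the main result, Theorem~\ref{thm:main}. Under a decay condition on optimal predictions, the loop is exponentially stable at one optimizer speed for all actuators that share the decay constant. We deduce exact rejection of small Lipschitz matched disturbances by relay actuators, and an implementation with integer inputs. Section~\ref{sec:ph} verifies the decay condition for observable pHs and for stabilizable linear plants. It also shows that neither the structure of the optimizer nor the speed condition can simply be dropped.

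\section{Preliminaries and actuators}\label{sec:pre}

\subsection{Notation and convex analysis}
We write $\calB_\varrho$ for the closed Euclidean ball of radius $\varrho$, with $\calB_\infty=\R^n$. The horizon is $T>0$. A prime denotes the derivative in prediction time $\tau\in[0,T]$, and a dot the derivative in real time $t$. The $L^p$-norm is $\|\cdot\|_p$. As in \cite{PGS}, multipliers belong to the Hilbert space
\[
\calZ\coloneqq L^2(0,T;\R^n)\times\R^n ,
\]
with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We set $\iota x\coloneqq(0,x)$. The space $\calV\coloneqq\{\lambda\in H^1(0,T;\R^n):\lambda(T)=0\}$ is embedded in $\calZ$ by $\lambda\mapsto(\lambda,\lambda_0)$, where $\lambda_0$ is the value at $\tau=0$.

The subdifferential and the conjugate of a convex function $\Psi$ are $\partial\Psi$ and $\Psi^*$. If $\Psi:\R^n\to\R$ is convex and $y$ is absolutely continuous, then almost everywhere
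\begin{equation}\label{eq:chain}
\tfrac{\mathrm d}{\mathrm dt}\Psi(y)=v^\top\dot y\qquad\text{for every }v\in\partial\Psi(y).
\end{equation}
We use the following standard result \cite[Ch.~III]{Brez}.

\begin{lem}\label{lem:brezis}
Let $\Phi$ be proper, convex and lower semicontinuous on a Hilbert space, and let $q$ be locally Lipschitz. For each initial value in $\dom\partial\Phi$, the inclusion $\dot y+\partial\Phi(y)\ni q$ has a unique locally Lipschitz solution. At every $t$, its right derivative exists and is the element of least norm in $q(t)-\partial\Phi(y(t))$. The function $\Phi(y)$ is locally absolutely continuous with derivative $\langle q-\dot y,\dot y\rangle$. Solutions for two forcings $q,\bar q$ satisfy
\[
\|y(t)-\bar y(t)\|\le\|y(s)-\bar y(s)\|+\int_s^t\|q-\bar q\|,\qquad s\le t.
\]
\end{lem}

\subsection{Plants and actuators}
The plant model is $\dot x=f(x)+Bu$ with $u\in\U$, and the stage cost is $\ell(x)+g(u)$.

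\begin{assumption}\label{ass:data}
The drift $f\in C^1(\R^n;\R^n)$ satisfies $f(0)=0$ and $|Df|\le a$, and $Df$ is $\kappa$-Lipschitz. The state cost $\ell$ is $\mu$-strongly convex, $\nabla\ell$ is $L$-Lipschitz, and $\ell(0)=0=\min\ell$.
\end{assumption}

This assumption is in force in Sections~\ref{sec:ocp}--\ref{sec:cl}. Data of faster growth are treated by a cutoff in Section~\ref{sec:ph}.

\begin{defn}
An \emph{actuator} is a convex function $\Psi:\R^n\to[0,\infty)$ with $\Psi(0)=0$.
\end{defn}

Let $\U\subset\R^m$ be closed, and let $g:\U\to[0,\infty)$ be lower semicontinuous, with superlinear growth if $\U$ is unbounded. Suppose that $0\in\conv\{Bu:g(u)=0\}$. Then
\begin{equation}\label{eq:Psi}
\Psi(\xi)\coloneqq\max_{u\in\U}\big(\xi^\top Bu-g(u)\big)
\end{equation}
is an actuator, and $\partial\Psi(\xi)$ is the convex hull of the vectors $Bu$ with $u$ a maximizer. Neither $\U$ nor $g$ has to be convex. We call $v\in\R^n$ a \emph{relaxed input} and $\Psi^*(v)$ its cost. Note that $\Psi^*\ge0=\Psi^*(0)$ and $\Psi^*(Bu)\le g(u)$. Three examples are:
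\begin{enumerate}[(E1)]
\item $\U=[-1,1]^m$ and $g=\frac\alpha2|u|^2$ with $\alpha\ge0$. For $\alpha>0$, $\nabla\Psi$ gives the projection feedback of \cite{PGS}.
\item $\U=\{-1,1\}^m$ and $g=0$. Then $\Psi(\xi)=|B^\top\xi|_1$, and $\partial\Psi$ is a relay.
\item $\U$ consists of the vectors with at most one nonzero entry, and $g=\frac\alpha2|u|^2$ with $\alpha>0$. Then $\Psi(\xi)=\frac1{2\alpha}|B^\top\xi|_\infty^2$, and $\partial\Psi$ switches between the channels.
\end{enumerate}

\section{Convex structure in nonconvex optimal control}\label{sec:ocp}

For an actuator $\Psi$ we consider the relaxed OCP
\begin{equation}\label{eq:OCP}
V(x_0)\coloneqq\inf_{v\in L^1(0,T;\R^n)}\int_0^T\ell(x)+\Psi^*(v)\dd\tau\qquad\text{s.t.}\quad x'=f(x)+v,\quad x(0)=x_0 .
\end{equation}
In the case \eqref{eq:Psi}, $V(x_0)$ is a lower bound for the cost of every $\U$-valued control. For nonlinear $f$ the problem is still nonconvex. Minimizing its Lagrangian over $x$ and $v$ leads to
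\begin{align}
\Lambda(\xi,\eta)&\coloneqq\sup_{x\in\R^n}\big(\eta^\top x+\xi^\top f(x)-\ell(x)\big),\label{eq:Lambda}\\
\Phi(\lambda)&\coloneqq\int_0^T\Lambda(\lambda,\lambda')+\Psi(\lambda)\dd\tau,\qquad D(x_0,\lambda)\coloneqq-\Phi(\lambda)-\lambda_0^\top x_0,\notag
\end{align}
for $\lambda\in\calV$. We set $\Phi=+\infty$ on $\calZ\setminus\calV$ and define
\begin{equation}\label{eq:const}
\gamma\coloneqq e^{aT}\sqrt{T(1+T)},\qquad\sigma\coloneqq\frac{\mu}{8L^2\gamma^2},\qquad R\coloneqq\frac{\mu}{4\kappa L\gamma^2}.
\end{equation}
For linear drift, $\kappa=0$ and $R=\infty$. Gronwall's lemma, applied backwards from $\tau=T$, gives for $\lambda\in\calV$
\begin{equation}\label{eq:gron}
|\lambda'|\le a|\lambda|+\omega\ \text{ a.e.}\quad\Longrightarrow\quad\max\{\|\lambda\|_\infty,\|\lambda\|\}\le\gamma\|\omega\|_2 .
\end{equation}

\begin{lem}\label{lem:Phi}
The functional $\Phi$ is convex and lower semicontinuous on $\calZ$, $\Phi\ge0=\Phi(0)$, and $\partial\Phi$ is onto. If $\zeta\in\partial\Phi(\lambda)$, then $\|\lambda\|_\infty\le2L\gamma^2\|\zeta\|$.
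\end{lem}

\begin{proof}
The function $\Lambda$ is a supremum of affine functions, hence convex. From $|f(x)|\le a|x|$ and $\frac\mu2|x|^2\le\ell(x)\le\frac L2|x|^2$ we get
\[
\tfrac1{2L}(|\eta|-a|\xi|)_+^2\le\Lambda(\xi,\eta)\le\tfrac1{2\mu}(|\eta|+a|\xi|)^2 .
\]
By the upper bound, $\Phi$ is bounded on bounded subsets of $\calV$, and therefore continuous on $\calV$. By the lower bound, \eqref{eq:gron} applies with $\omega=\sqrt{2L\Lambda(\lambda,\lambda')}$, so
\begin{equation}\label{eq:coer}
\max\{\|\lambda\|_\infty,\|\lambda\|\}^2\le2L\gamma^2\Phi(\lambda).
\end{equation}
The sublevel sets of $\Phi$ are thus bounded in $H^1$. They are weakly compact in $\calV$ and hence closed in $\calZ$. By \eqref{eq:coer}, $\Phi-\langle\zeta,\cdot\rangle$ has a minimizer for each $\zeta$, so $\partial\Phi$ is onto. Finally, $\zeta\in\partial\Phi(\lambda)$ implies $\Phi(\lambda)\le\|\zeta\|\|\lambda\|$. With \eqref{eq:coer} this gives $\Phi(\lambda)\le2L\gamma^2\|\zeta\|^2$ and then the last claim.
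\end{proof}

We call a pair $(\lambda,\zeta)$ \emph{regular} if $\zeta\in\partial\Phi(\lambda)$ and $\|\zeta\|\le R$. Regular pairs solve a perturbed Pontryagin system.

\begin{lem}\label{lem:EL}
Let $(\lambda,\zeta)$ be regular, with $\zeta=(z,z_0)$. There are $x\in H^1$ and $v\in L^\infty$ such that, almost everywhere, $x$ is the unique maximizer in $\Lambda(\lambda,\lambda')$ and
\begin{equation}\label{eq:EL}
\lambda'=\nabla\ell(x)-Df(x)^\top\lambda,\qquad x'=f(x)+v-z,\qquad x(0)=-z_0,\qquad v\in\partial\Psi(\lambda).
\end{equation}
\end{lem}

\begin{proof}
Lemma~\ref{lem:Phi} gives $\kappa\|\lambda\|_\infty\le\mu/2$. At $(\xi,\eta)=(\lambda(\tau),\lambda'(\tau))$, the function maximized in \eqref{eq:Lambda} is therefore $\frac\mu2$-strongly concave. Its maximizer $x(\tau)$ is unique and solves the first equation in \eqref{eq:EL}. It depends continuously on $(\xi,\eta)$ and obeys $|x|\le\frac2\mu(|\lambda'|+a|\lambda|)$, so $x\in L^2$. By Danskin's theorem, $\Lambda$ is differentiable at this point with gradient $(f(x),x)$.

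Difference quotients of convex functions are monotone, so directional derivatives may be taken under the integral. Writing $\mathrm d\Psi(\xi;\cdot)$ for the directional derivative of $\Psi$, we obtain for all $\varphi\in\calV$
\[
\langle\zeta,\varphi\rangle-\int_0^Tf(x)^\top\varphi+x^\top\varphi'\dd\tau\le\int_0^T\mathrm d\Psi(\lambda;\varphi)\dd\tau .
\]
Since $\Psi$ is Lipschitz on bounded sets, the right-hand side is bounded by a multiple of $\|\varphi\|_1$. The linear functional on the left thus equals $\int v^\top\varphi$ for some $v\in L^\infty$, that is,
\begin{equation}\label{eq:weak}
\langle\zeta,\varphi\rangle=\int_0^T(f(x)+v)^\top\varphi+x^\top\varphi'\dd\tau,\qquad\varphi\in\calV .
\end{equation}
By density, $\int v^\top\varphi\le\int\mathrm d\Psi(\lambda;\varphi)$ for all $\varphi\in L^1$, which means $v\in\partial\Psi(\lambda)$ almost everywhere. Identity \eqref{eq:weak} is the weak form of the two remaining equations.
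\end{proof}

For two regular pairs $(\lambda,\zeta)$ and $(\bar\lambda,\bar\zeta)$ we write $\Delta\lambda=\lambda-\bar\lambda$, and likewise for the other quantities.

\begin{lem}\label{lem:mono}
Any two regular pairs satisfy
\[
\langle\Delta\zeta,\Delta\lambda\rangle\ge\sigma\|\Delta\lambda\|^2,\qquad\|\Delta\lambda\|\le\tfrac1\sigma\|\Delta\zeta\|,\qquad\|\Delta x\|_2+\|\Delta\lambda'\|_2\le K_0\|\Delta\zeta\|,
\]
where $K_0$ depends only on $a,\mu,L,T$.
\end{lem}

\begin{proof}
Adding the strong concavity inequalities at the two maximizers $x$ and $\bar x$ gives
\[
(\Delta\lambda')^\top\Delta x+\Delta\lambda^\top(f(x)-f(\bar x))\ge\tfrac\mu2|\Delta x|^2 .
\]
Moreover $\Delta v^\top\Delta\lambda\ge0$. Hence \eqref{eq:weak} with $\varphi=\Delta\lambda$ yields $\langle\Delta\zeta,\Delta\lambda\rangle\ge\frac\mu2\|\Delta x\|_2^2$. The first equation in \eqref{eq:EL} and $\kappa|\bar\lambda|\le\mu/2\le L$ give
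\[
|\Delta\lambda'|\le a|\Delta\lambda|+2L|\Delta x| ,
\]
so $\|\Delta\lambda\|\le2L\gamma\|\Delta x\|_2$ by \eqref{eq:gron}. This proves the first two claims and the bound $\|\Delta x\|_2\le4L\gamma\|\Delta\zeta\|/\mu$. The last display then bounds $\|\Delta\lambda'\|_2$.
\end{proof}

Along a regular pair, consider Pontryagin's Hamiltonian
\[
h\coloneqq\Psi(\lambda)+\lambda^\top f(x)-\ell(x).
\]
It is absolutely continuous in $\tau$. By \eqref{eq:chain} and \eqref{eq:EL},
\begin{equation}\label{eq:h}
h'=(\lambda')^\top(v+f(x)-x')=(\lambda')^\top z .
\end{equation}

\begin{thm}\label{thm:dual}
Let $|x_0|\le R$. There is a unique $\lambda^\star=\lambda^\star(x_0)$ with $-\iota x_0\in\partial\Phi(\lambda^\star)$. The associated pair $(x^\star,v^\star)$ from Lemma~\ref{lem:EL} is the unique global minimizer of \eqref{eq:OCP}, and $V(x_0)=D(x_0,\lambda^\star)=\max_\lambda D(x_0,\lambda)$. Moreover,
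\begin{equation}\label{eq:HJ}
\Psi(\lambda_0^\star)+(\lambda_0^\star)^\top f(x_0)=\ell(x_0)-\ell(x^\star(T)).
\end{equation}
\end{thm}

\begin{proof}
Existence and uniqueness of $\lambda^\star$ follow from Lemmas~\ref{lem:Phi} and~\ref{lem:mono}. Since $z=0$ and $z_0=-x_0$, the pair $(x^\star,v^\star)$ is admissible. For any admissible $(x,v)$ and any $\lambda\in\calV$, the definitions of $\Lambda$ and $\Psi^*$ give
\[
\ell(x)+\Psi^*(v)\ge(\lambda^\top x)'-\Lambda(\lambda,\lambda')-\Psi(\lambda).
\]
Thus the cost of $(x,v)$ is at least $D(x_0,\lambda)$. For $\lambda=\lambda^\star$, equality holds at $(x^\star,v^\star)$. Conversely, equality forces $x=x^\star$, because the maximizer in $\Lambda$ is unique. Finally, $h$ is constant by \eqref{eq:h}, and $h(0)=h(T)$ is \eqref{eq:HJ}.
\end{proof}

The next estimate is our substitute for Lipschitz continuity of the feedback. Its constant involves neither the slope nor the curvature of $\Psi$.

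\begin{thm}\label{thm:key}
There is $K$, depending only on $a,\mu,L,T$, such that for every actuator and any two regular pairs
\begin{equation}\label{eq:key}
|\Psi(\lambda_0)-\Psi(\bar\lambda_0)|\le K\big(\|\zeta\|+\|\bar\zeta\|\big)\|\zeta-\bar\zeta\| .
\end{equation}
In particular, $\Psi(\lambda_0)\le K\|\zeta\|^2$.
\end{thm}

\begin{proof}
Since $x$ is the maximizer in $\Lambda$, we have $\int_0^Th=\Phi(\lambda)-\int_0^T(\lambda')^\top x$. Insert this and \eqref{eq:h} into the identity $h(0)=\frac1T\int_0^Th-\int_0^T(1-\frac\tau T)h'$. The result is
\begin{equation}\label{eq:identity}
\Psi(\lambda_0)=\frac{\Phi(\lambda)}T+\ell(-z_0)-\lambda_0^\top f(-z_0)-\int_0^T(\lambda')^\top\Big(\frac xT+\Big(1-\frac\tau T\Big)z\Big)\dd\tau .
\end{equation}
We compare the terms for the two pairs. The subgradient inequalities give
\[
\langle\bar\zeta,\Delta\lambda\rangle\le\Phi(\lambda)-\Phi(\bar\lambda)\le\langle\zeta,\Delta\lambda\rangle ,
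\]
so by Lemma~\ref{lem:mono} the first term satisfies an estimate of the form \eqref{eq:key}. So does the second, because $|\nabla\ell(y)|\le L|y|$.

The last two terms are inner products in $\R^n$ and in $L^2$. By Lemma~\ref{lem:mono}, each factor is a Lipschitz function of $\zeta$, with a constant depending only on $a,\mu,L,T$. Each factor vanishes at the regular pair $(0,0)$. These terms therefore satisfy an estimate of the same form, which proves \eqref{eq:key}. The last claim is the case $(\bar\lambda,\bar\zeta)=(0,0)$.
\end{proof}

\section{Well-posedness and passivity of the dual gradient flow}\label{sec:flow}

For $\eps>0$ and a locally Lipschitz input $x_p$, the optimizer is
\begin{equation}\label{eq:flow}
\eps\dot\lambda\in-\partial\Phi(\lambda)-\iota x_p .
\end{equation}
Initial values are always taken in $\dom\partial\Phi$. This set contains the cold start $\lambda=0$. The \emph{residual} $r=(r_1,r_0)\in\calZ$ of a state $(x_p,\lambda)$ is the element of least norm in $-\partial\Phi(\lambda)-\iota x_p$.

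If $|x_p|+\|r\|\le R$, then $(\lambda,-r-\iota x_p)$ is regular, and Lemma~\ref{lem:mono} gives
\begin{equation}\label{eq:track}
\|\lambda-\lambda^\star(x_p)\|\le\tfrac1\sigma\|r\|,\qquad\|\lambda\|\le\tfrac1\sigma(|x_p|+\|r\|).
\end{equation}
In this region, \eqref{eq:flow} is the parabolic system
\[
\eps\dot\lambda\in x'-f(x)-\partial\Psi(\lambda),\qquad\eps\dot\lambda_0=x|_{\tau=0}-x_p,\qquad0=\lambda'+Df(x)^\top\lambda-\nabla\ell(x).
\]
All operations are local in $\tau$, and the predicted state need not be feasible. For linear $f$ and (E1) with $\alpha>0$, this is the flow of \cite{PGS} with the time constant of the primal variable set to zero.

\begin{thm}\label{thm:passive}
The flow \eqref{eq:flow} has a unique locally Lipschitz solution. Its right derivative is $r/\eps$, and
\begin{equation}\label{eq:rbound}
\|r(t)\|\le\|r(s)\|+\int_s^t|\dot x_p|,\qquad s\le t.
\end{equation}
If $|x_p|+\|r\|\le R$ on $[0,t_1)$, then for $0\le s\le t<t_1$
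\begin{equation}\label{eq:passive}
\tfrac12\|r(t)\|^2-\tfrac12\|r(s)\|^2\le-\int_s^t\Big(\frac\sigma\eps\|r\|^2+r_0^\top\dot x_p\Big).
\end{equation}
\end{thm}

\begin{proof}
Existence, uniqueness and the formula for the right derivative follow from Lemmas~\ref{lem:brezis} and~\ref{lem:Phi}. For $\delta>0$ write $y^\delta(t)=(y(t+\delta)-y(t))/\delta$. The last inequality of Lemma~\ref{lem:brezis} gives
\[
\eps\|\lambda^\delta(t)\|\le\eps\|\lambda^\delta(s)\|+\int_s^t|x_p^\delta| ,
\]
and $\delta\downarrow0$ yields \eqref{eq:rbound}. On $[0,t_1-\delta)$, Lemma~\ref{lem:mono} gives almost everywhere
\[
\tfrac\eps2\tfrac{\mathrm d}{\mathrm dt}\|\lambda^\delta\|^2\le-\sigma\|\lambda^\delta\|^2-(\lambda_0^\delta)^\top x_p^\delta .
\]
Multiply by $\eps$, integrate over $[s,t]$ and let $\delta\downarrow0$. The difference quotients are bounded, so dominated convergence gives \eqref{eq:passive}.
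\end{proof}

In particular, let $x_p\equiv x_0$ with $|x_0|+\|r(0)\|\le R$. Then $\lambda(t)$ converges to the globally optimal costate at the exponential rate $\sigma/\eps$, whatever the actuator.

\section{Closed loop: stability and performance}\label{sec:cl}

We connect the optimizer to a plant with continuous drift $f_p$ and disturbance $d\in L^\infty(0,\infty;\R^n)$:
\begin{equation}\label{eq:cl}
\dot x_p=f_p(x_p)+v_p+d,\qquad v_p\in\partial\Psi(\lambda_0),\qquad\eps\dot\lambda\in-\partial\Phi(\lambda)-\iota x_p .
\end{equation}
Unless stated otherwise, $f_p=f$. A \emph{solution} is a locally Lipschitz curve $(x_p,\lambda)$ in $\R^n\times\calZ$ that starts with $\lambda\in\dom\partial\Phi$ and satisfies \eqref{eq:cl} almost everywhere. In the case \eqref{eq:Psi}, $v_p\in B\U$ whenever the maximizer is unique. On switching surfaces, convex combinations are allowed, as for Filippov solutions. We do not claim uniqueness, and our estimates hold for every solution.

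\begin{lem}\label{lem:exist}
For each initial state, \eqref{eq:cl} has a local solution. A maximal solution along which $|x_p|+\|r\|$ is bounded exists for all $t\ge0$.
\end{lem}

\begin{proof}
Let $M$ bound $|f_p(y)|+|v|+\|d\|_\infty$ for $|y-x_p(0)|\le1$, $v\in\partial\Psi(\xi)$ and $|\xi-\lambda_0(0)|\le1$. Choose $t_1>0$ with $Mt_1\le1$ and $t_1(\|r(0)\|+1)\le\eps$. The $M$-Lipschitz curves $y$ on $[0,t_1]$ with $y(0)=x_p(0)$ form a compact convex set $\mathcal K\subset C([0,t_1];\R^n)$.

For $y\in\mathcal K$, let $\lambda$ solve \eqref{eq:flow} with input $y$. By \eqref{eq:rbound}, $|\lambda_0(t)-\lambda_0(0)|\le1$. Assign to $y$ the set of curves
\[
t\mapsto x_p(0)+\int_0^t\big(f_p(y)+v+d\big),\qquad v\text{ a measurable selection of }\partial\Psi(\lambda_0).
\]
This is a nonempty convex subset of $\mathcal K$. The assignment has a closed graph, because $\lambda_0$ depends continuously on $y$ by Lemma~\ref{lem:brezis}, and the subgradient inequality passes to weak $L^2$-limits of $v$. The Kakutani--Fan theorem provides a fixed point, which is a solution.

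If $|x_p|+\|r\|$ is bounded on a finite interval $[0,t_{\max})$, then so is $\lambda_0$ by Lemma~\ref{lem:Phi}. The solution is then Lipschitz and has a limit at $t_{\max}$. The limit of $\lambda$ lies in $\dom\partial\Phi$, since the graph of $\partial\Phi$ is strongly-weakly closed. Hence the solution can be continued.
\end{proof}

Our only hypothesis on the ideal MPC law is that optimal predictions end at a lower state cost than they start from.

\begin{assumption}\label{ass:decay}
There are $\beta\in(0,1]$ and $\varrho\in(0,R/2]$ such that $\ell(x^\star(T))\le(1-\beta)\ell(x_0)$ for all $x_0\in\calB_\varrho$. For linear drift, $\varrho=\infty$ is allowed.
\end{assumption}

By \eqref{eq:HJ}, this says that $\dot V\le-\beta\ell(x_p)-\Psi^*(v_p)$ under the ideal law. Set $\bar V\coloneqq\min_{|x|=\varrho}V(x)$, and $\bar V\coloneqq\infty$ if $\varrho=\infty$. By Theorem~\ref{thm:dual}, $V$ agrees on $\calB_R$ with a finite convex function and vanishes only at $0$, so $\bar V>0$.

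Fix a tolerance $\nu\in(0,\beta)$ and put
\[
K_1\coloneqq2K+\frac a\sigma,\qquad K_2\coloneqq K_1+\frac{K_1^2}{\mu\nu},\qquad k\coloneqq4(1+\eps K_2).
\]
The Lyapunov function combines the current dual value with the energy $E$ stored in the optimizer and the actuator:
\begin{equation}\label{eq:W}
W\coloneqq D(x_p,\lambda)+\frac k\sigma E,\qquad E\coloneqq\tfrac12\|r\|^2+\eps\Psi(\lambda_0).
\end{equation}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:data} hold, let $\Psi$ be any actuator satisfying Assumption~\ref{ass:decay}, and let
\begin{equation}\label{eq:speed}
8\,\eps\,(1+\eps K_2)\,a^2\le\sigma^2\mu\nu .
\end{equation}
There are $c,C>0$, depending only on $a,\mu,L,T,\beta,\nu$ and an upper bound for $\eps$, with the following property. Every maximal solution of \eqref{eq:cl} with
\begin{equation}\label{eq:init}
|x_p(0)|<\varrho,\qquad\|r(0)\|<\varrho,\qquad W(0)+C\|d\|_\infty^2<\bar V
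\end{equation}
exists for all $t\ge0$, keeps $x_p$ in $\calB_\varrho$, and satisfies
\begin{equation}\label{eq:ISS}
\eps|x_p(t)|^2+\|r(t)\|^2\le Ce^{-ct}\big(|x_p(0)|^2+\|r(0)\|^2\big)+C\|d\|_\infty^2 .
\end{equation}
If $d=0$, then also
\begin{equation}\label{eq:cost}
\int_0^\infty(\beta-\nu)\ell(x_p)+\Psi^*(v_p)+\frac1\eps\|r\|^2\dd t\le W(0)\le V(x_p(0))+C\big(\|r(0)\|^2+\eps|x_p(0)|^2\big).
\end{equation}
\end{thm}

The speed condition \eqref{eq:speed} involves neither $\Psi$ nor the dimension. It holds for every $\eps$ if $f=0$. If $\varrho=\infty$, then \eqref{eq:init} is void and the result is global. Otherwise, for $d=0$, $r(0)=0$ and $\eps\to0$, condition \eqref{eq:init} recovers the set $\{x\in\calB_\varrho:V(x)<\bar V\}$ on which $V$ certifies the ideal law.

\begin{proof}
Write $N=|x_p|$. The constants $c,C$ may change from line to line. Steps 1--3 concern the region $N<\varrho$, $\|r\|<\varrho$, in which the pairs $(\lambda,-r-\iota x_p)$ and $(\lambda^\star(x_p),-\iota x_p)$ are regular.

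\emph{Step 1: The Hamiltonian at the current iterate.}
By \eqref{eq:HJ} and Assumption~\ref{ass:decay}, we have $\Psi(\lambda_0^\star)+(\lambda_0^\star)^\top f(x_p)\ge\beta\ell(x_p)$. Theorem~\ref{thm:key} and \eqref{eq:track} give
\[
|\Psi(\lambda_0)-\Psi(\lambda_0^\star)|\le K(2N+\|r\|)\|r\|,\qquad|(\lambda_0-\lambda_0^\star)^\top f(x_p)|\le\tfrac a\sigma N\|r\| .
\]
Hence
\begin{equation}\label{eq:step1}
\Psi(\lambda_0)+\lambda_0^\top f(x_p)\ge\beta\ell(x_p)-K_1\|r\|(N+\|r\|).
\end{equation}

\emph{Step 2: Bounds for $W$.}
The residual $r$ is a supergradient of $D(x_p,\cdot)$ at $\lambda$. With \eqref{eq:track} this gives
\[
0\le V(x_p)-D(x_p,\lambda)\le\langle r,\lambda^\star-\lambda\rangle\le\tfrac1\sigma\|r\|^2 .
\]
Since $k\ge4$ and $\Psi(\lambda_0)\le K(N+\|r\|)^2$, we obtain
\begin{equation}\label{eq:Wbounds}
V(x_p)+\tfrac1\sigma\|r\|^2+\tfrac{k\eps}\sigma\Psi(\lambda_0)\le W\le V(x_p)+C(\|r\|^2+\eps N^2).
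\end{equation}
Because $\Phi\ge0$, we also have
\begin{equation}\label{eq:Vup}
V(y)\le|\lambda_0^\star(y)|\,|y|\le\tfrac1\sigma|y|^2,\qquad y\in\calB_R .
\end{equation}

The value function need not have a quadratic lower bound: for a relay it can be cubic in the actuated directions. The term $\Psi(\lambda_0)$ compensates for this. Indeed, \eqref{eq:step1}, \eqref{eq:track} and Young's inequality give
\[
N^2\le C\big(\Psi(\lambda_0)+|\lambda_0^\star|^2+\|r\|^2\big).
\]
From $|(\lambda^\star)'|\le a|\lambda^\star|+L|x^\star|$ and \eqref{eq:gron} we get $|\lambda_0^\star|^2\le\gamma^2L^2\|x^\star\|_2^2\le CV(x_p)$. Altogether,
\begin{equation}\label{eq:equiv}
c\big(\eps N^2+\|r\|^2\big)\le W\le C\big(N^2+\|r\|^2\big).
\end{equation}

\emph{Step 3: Dissipation.}
Differential inequalities for $E$ and $W$ are meant in integrated form over every interval $[s,t]$, as in \eqref{eq:passive}. Since $r_0=\eps\dot\lambda_0$, the chain rule \eqref{eq:chain} gives the power balance of the actuator,
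\[
r_0^\top v_p=\eps\tfrac{\mathrm d}{\mathrm dt}\Psi(\lambda_0).
\]
When the plant equation is inserted into \eqref{eq:passive}, the input $v_p$ therefore disappears:
\[
\dot E\le-\tfrac\sigma\eps\|r\|^2-r_0^\top\big(f(x_p)+d\big).
\]
Lemma~\ref{lem:brezis} gives $\frac{\mathrm d}{\mathrm dt}\Phi(\lambda)=-\frac1\eps\|r\|^2-x_p^\top\dot\lambda_0$. Using the Fenchel equality $\lambda_0^\top v_p=\Psi(\lambda_0)+\Psi^*(v_p)$, we find
\[
\tfrac{\mathrm d}{\mathrm dt}D(x_p,\lambda)=\tfrac1\eps\|r\|^2-\lambda_0^\top\dot x_p=\tfrac1\eps\|r\|^2-\Psi(\lambda_0)-\lambda_0^\top f(x_p)-\Psi^*(v_p)-\lambda_0^\top d .
\]
Put $y_c\coloneqq\lambda_0+\frac k\sigma r_0$. Combining the last two displays with \eqref{eq:step1} yields
\[
\dot W\le-\beta\ell(x_p)-\Psi^*(v_p)-\Big(\frac{k-1}\eps-K_1\Big)\|r\|^2+\Big(K_1+\frac{ka}\sigma\Big)N\|r\|-y_c^\top d .
\]
Apply the inequality $bN\|r\|\le\frac\nu2\ell(x_p)+\frac{b^2}{\mu\nu}\|r\|^2$ with $b=K_1$ and with $b=ka/\sigma$. The coefficient of $-\|r\|^2$ becomes
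\[
\frac{k-1}\eps-K_2-\frac{k^2a^2}{\sigma^2\mu\nu}=\frac k\eps\Big(\frac34-\frac{k\eps a^2}{\sigma^2\mu\nu}\Big)\ge\frac k{4\eps}\ge\frac1\eps ,
\]
where we used \eqref{eq:speed}. Thus
\begin{equation}\label{eq:diss}
\dot W\le-(\beta-\nu)\ell(x_p)-\Psi^*(v_p)-\tfrac1\eps\|r\|^2-y_c^\top d .
\end{equation}
By \eqref{eq:track}, $|y_c|\le C(N+\|r\|)$. Young's inequality and \eqref{eq:equiv} give $\dot W\le-cW+C|d|^2$, and hence
\begin{equation}\label{eq:Wdecay}
W(t)\le e^{-ct}W(0)+C\|d\|_\infty^2 .
\end{equation}

\emph{Step 4: Invariance.}
Let $\varrho<\infty$, and let $w\coloneqq W(0)+C\|d\|_\infty^2<\bar V$. Let $t_1\le t_{\max}$ be the supremum of all $t$ such that $N<\varrho$ and $\|r\|<\varrho$ on $[0,t]$. By \eqref{eq:rbound}, $t_1>0$. On $[0,t_1)$, estimates \eqref{eq:Wbounds}, \eqref{eq:Vup} and \eqref{eq:Wdecay} give
\[
V(x_p)\le w<\bar V,\qquad\|r\|^2\le\sigma w<\sigma\bar V\le\varrho^2 .
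\]
Suppose $t_1<t_{\max}$. Continuity of $V$ gives $N(t_1)<\varrho$, and \eqref{eq:rbound} gives $\|r(t_1)\|^2\le\sigma w$. By \eqref{eq:rbound} again, both strict inequalities persist beyond $t_1$, a contradiction. So $t_1=t_{\max}$. For $\varrho=\infty$ this is trivially true.

By \eqref{eq:equiv} and \eqref{eq:Wdecay}, the quantity $N+\|r\|$ is bounded. Lemma~\ref{lem:exist} gives $t_{\max}=\infty$, and \eqref{eq:ISS} follows. Integrating \eqref{eq:diss} and using \eqref{eq:Wbounds} gives \eqref{eq:cost}.
\end{proof}

Relay feedback can cancel unknown disturbances in the input channels exactly, as in sliding mode control \cite{Lev}. This property survives the finite speed of the optimizer. The same argument covers model errors.

\begin{cor}\label{cor:robust}
In the setting of Theorem~\ref{thm:main} there is $\theta>0$, depending on the same quantities as $c$ and $C$, with the following property. Suppose that $d$ is locally Lipschitz and that
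\[
|f_p(y)-f(y)|\le\theta|y|\ \text{ on }\calB_\varrho,\qquad|\xi^\top d(t)|+\eps|\xi^\top\dot d(t)|\le\theta\Psi(\xi)\ \text{ for all }\xi\text{ and a.e. }t .
\]
Then every maximal solution with $|x_p(0)|<\varrho$, $\|r(0)\|<\varrho$ and $2W(0)<\bar V$ is global and satisfies \eqref{eq:ISS} without its last term, after a change of $c$ and $C$.
\end{cor}

\begin{proof}
Inequality \eqref{eq:diss} holds with $d$ replaced by $d+f_p(x_p)-f(x_p)$. Let $\widetilde W\coloneqq W+\frac{k\eps}\sigma\lambda_0^\top d$. For $\theta\le\frac12$, \eqref{eq:Wbounds} shows that $\frac12W\le\widetilde W\le2W$ and $\widetilde W\ge V(x_p)+\|r\|^2/\sigma$. In the derivative of $\widetilde W$, the terms $\frac k\sigma r_0^\top d$ cancel. By Theorem~\ref{thm:key}, the remaining perturbation satisfies
\[
-\lambda_0^\top d+\tfrac{k\eps}\sigma\lambda_0^\top\dot d-y_c^\top\big(f_p(x_p)-f(x_p)\big)\le C\theta\big(|x_p|^2+\|r\|^2\big).
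\]
For small $\theta$, the negative terms in \eqref{eq:diss} absorb it, so $\widetilde W$ decays exponentially. Step~4 applies to $\widetilde W$.
\end{proof}

For the relay (E2), the corollary admits every $d=Bw$ with $|w|_\infty+\eps|\dot w|_\infty\le\theta$. It also covers the configuration of \cite{PGS}, in which a $C^1$ plant is predicted by its linearization. There it suffices to decrease $\varrho$.

We next replace relaxed inputs by integer ones, using the familiar principle that only the integrated rounding error matters \cite{SBD}. Let $\Psi$ be given by \eqref{eq:Psi} with $\U$ finite, let $M\coloneqq\max_{u\in\U}|Bu|$, and fix a period $\delta>0$. On $[j\delta,(j+1)\delta)$, apply a piecewise constant input $u_p\in\U$ such that the mean of $Bu_p$ equals the mean of $v_p$ over the preceding period, or zero if $j=0$. By Carath\'eodory's theorem, $n+1$ pieces suffice. The plant is $\dot x_p=f(x_p)+Bu_p$, and the optimizer is fed with
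\[
\hat x(t)\coloneqq x_p(t)+\int_0^t(v_p-Bu_p).
\]

\begin{cor}
Under the assumptions of Theorem~\ref{thm:main}, suppose that \eqref{eq:init} holds with $aM\delta$ in place of $\|d\|_\infty$. Then
\[
\limsup_{t\to\infty}|x_p(t)|\le\big(1+a\sqrt{C/\eps}\big)M\delta .
\]
In particular, faster switching reduces the error without requiring a faster optimizer.
\end{cor}

\begin{proof}
On each period, $x_p$ is determined in advance. Solutions therefore exist by Lemma~\ref{lem:exist}, applied to $(\hat x,\lambda)$ with $f_p=0$ and $d=f(x_p)$, and $|v_p|\le M$ together with \eqref{eq:rbound} excludes blow-up. For $t\in[j\delta,(j+1)\delta]$,
\[
\hat x(t)-x_p(t)=\int_{j\delta}^tv_p+\int_t^{(j+1)\delta}Bu_p ,
\]
so $|\hat x-x_p|\le M\delta$. Thus $(\hat x,\lambda)$ solves \eqref{eq:cl} with $f_p=f$ and $d=f(x_p)-f(\hat x)$, where $|d|\le aM\delta$. Now apply \eqref{eq:ISS}.
\end{proof}

\section{Port-Hamiltonian plants and examples}\label{sec:ph}

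We now verify Assumption~\ref{ass:decay} uniformly over a class of actuators. Given $B$, $\alpha_0>0$ and $u_0\in(0,\infty]$, let $\frakA$ be the set of all actuators with
\[
\Psi^*(Bu)\le\tfrac{\alpha_0}2|u|^2\qquad\text{for all }u\in\R^m\text{ with }|u|\le u_0 .
\]
This is only a lower bound on control authority. For $u_0=1$, the class contains (E1) for all $\alpha\in[0,\alpha_0]$, as well as (E2). For $u_0=\infty$ it contains (E3) for all $\alpha\le\alpha_0/m$, since there $\Psi^*(Bu)\le\frac\alpha2|u|_1^2$.

\subsection{Energy as state cost}
Let $H$ be strongly convex with $H(0)=0=\min H$. A pHs in the sense of \cite{PGS} has the drift $f=\mathcal J(\nabla H)-\mathcal R(\nabla H)$, with $\mathcal J$ lossless and $\mathcal R$ dissipative. We use only the properties
\begin{equation}\label{eq:pH}
f(0)=0,\qquad\nabla H^\top f\le0 .
\end{equation}
We call $(f,H,B)$ \emph{observable on} $\calB_\varrho$ if two conditions hold. First, no solution of $\dot x=f(x)$ with $x(0)\in\calB_\varrho\setminus\{0\}$ satisfies $\nabla H^\top f=0$ and $B^\top\nabla H=0$ on an interval $[0,s]$ with $s>0$. Second, the same is true for the linearized data $Df(0)x$ and $\frac12x^\top\nabla^2H(0)x$.

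\begin{lem}\label{lem:pH}
Let $f$ and $\ell=H$ satisfy Assumption~\ref{ass:data} and \eqref{eq:pH}, with $H$ of class $C^2$ near $0$. Let $T>0$ be arbitrary, let $\varrho\le R/2$ be finite, and let the system be observable on $\calB_\varrho$. Then Assumption~\ref{ass:decay} holds with one $\beta$ for all $\Psi\in\frakA$. If $f$ is linear, $H$ is quadratic and $u_0=\infty$, the same holds with $\varrho=\infty$.
\end{lem}

\begin{proof}
Let $\tau_1$ minimize $H(x^\star)$ on $[0,T]$. Switching the input off at $\tau_1$ gives a cost of at most $(T-\tau_1)H(x^\star(\tau_1))$ on $[\tau_1,T]$, by \eqref{eq:pH}. Optimality therefore forces $H(x^\star)$ to be constant on $[\tau_1,T]$. So the minimum is attained at $T$, and
\begin{equation}\label{eq:min}
T\,H(x^\star(T))\le V(x_0).
\end{equation}

Next use the feedback $u=-b(T-\tau)y$, where $y=B^\top\nabla H(x)$. It does not increase $H$. We can thus fix $b\in(0,1/\alpha_0]$ such that $|u|\le u_0$ for all $x_0\in\calB_\varrho$. From $\int_0^TH(x)=TH(x_0)+\int_0^T(T-\tau)H(x)'$ we get
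\[
V(x_0)\le TH(x_0)-Q(x_0),\qquad Q(x_0)\coloneqq\int_0^T(T-\tau)|\nabla H^\top f|+\frac b2(T-\tau)^2|y|^2\dd\tau .
\]
The function $Q$ is continuous and does not depend on $\Psi$. If $Q(x_0)=0$, the trajectory is uncontrolled and lossless with $y=0$, so $x_0=0$.

Since $f$ and $\nabla H$ are $C^1$ near $0$, the quotient $Q(se)/s^2$ converges as $s\to0$, uniformly for $|e|=1$, to the corresponding quadratic form of the linearized system. That form is positive definite by observability. By compactness, $Q\ge\beta TH$ on $\calB_\varrho$ for some $\beta>0$. Together with \eqref{eq:min}, this proves the claim. In the linear-quadratic case with $u_0=\infty$, take $b=1/\alpha_0$. Then $Q$ is itself a quadratic form and the bound is global.
\end{proof}

\begin{thm}\label{thm:pH}
Let $f$ and $H$ be of class $C^2$ and satisfy \eqref{eq:pH}, and let the system be observable on $\R^n$. Take $\ell=H$ and $d=0$.
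\begin{enumerate}[(a)]
\item Let $f$ be linear, $H$ quadratic and $u_0=\infty$. For every $T>0$ there is $\eps^\star>0$ such that \eqref{eq:ISS} and \eqref{eq:cost} hold for all $\eps\le\eps^\star$, all $\Psi\in\frakA$ and all initial states.
\item Let $M,R_0>0$. There are $\varrho>R_0$, $T_0>0$ and a modification of $f$ and $H$ outside $\calB_{2\varrho}$ with the following property. For every $T\le T_0$ there are $\eps^\star,c,C>0$ such that, for all $\eps\le\eps^\star$ and all $M$-Lipschitz $\Psi\in\frakA$, every cold-started maximal solution with $|x_p(0)|\le R_0$ keeps $x_p$ in $\calB_\varrho$ and satisfies
\[
\eps|x_p(t)|^2\le Ce^{-ct}|x_p(0)|^2,\qquad t\ge0 .
\]
If $f$ is linear and $H$ is quadratic, this holds for every $T>0$ without modification, with $\varrho$ depending on $T$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\nu=\beta/2$ and $\eps^\star\le1$. Part (a) follows from Lemma~\ref{lem:pH} and Theorem~\ref{thm:main}.

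For (b), choose $\varrho>R_0+1$ with $\min_{|x|=\varrho}H>\max_{\calB_{R_0+1}}H$. Let $\chi_1,\chi_2\ge0$ be smooth and compactly supported, with $\chi_1=1$ on $\calB_{2\varrho}$, $\chi_1=0$ outside $\calB_{3\varrho}$, and $\chi_2=1$ on $\calB_{6\varrho}$. Replace $f$ by $\chi_1f$ and $H$ by $\chi_2H+C_0(|x|-3\varrho)_+^2$. The function $(|x|-3\varrho)_+^2$ is convex, and its Hessian is at least $I$ outside $\calB_{6\varrho}$. For large $C_0$, the new data therefore satisfy Assumption~\ref{ass:data}. They still satisfy \eqref{eq:pH} and are observable on $\calB_\varrho$.

Since $\Psi$ is $M$-Lipschitz, inputs of finite cost obey $|v|\le M$. Hence $V/T\to H$ as $T\to0$, uniformly on $\calB_\varrho$ and uniformly in $\Psi$. Also $R\to\infty$ by \eqref{eq:const}. For each sufficiently small $T$ we thus have
\begin{equation}\label{eq:gap}
2\varrho\le R,\qquad\inf_\Psi\Big(\bar V-\max_{\calB_{R_0+1}}V\Big)>0 .
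\end{equation}
In the linear-quadratic case, $R=\infty$, $V\le TH$, and trajectories of finite cost satisfy $|x(\tau)|\ge e^{-aT}|x_0|-MT$. There \eqref{eq:gap} holds for any $T$ once $\varrho$ is large. In both cases Lemma~\ref{lem:pH} provides $\beta$.

It remains to pass through the initial layer. Since $0\in\partial\Phi(0)$, a cold start has $\|r(0)\|\le|x_p(0)|$. On $\calB_\varrho$ we have $|\dot x_p|\le M'\coloneqq a\varrho+M$. By \eqref{eq:rbound}, both $|x_p|$ and $\|r\|$ stay below $R_0+1<\varrho$ on $[0,1/M']$. Then \eqref{eq:passive} gives
\[
\frac\sigma\eps\int_0^{1/M'}\|r\|^2\dd t\le\tfrac12R_0^2+R_0+1 ,
\]
so $\|r(t_0)\|^2\le C\eps$ at some $t_0\le1/M'$. By \eqref{eq:Wbounds} and \eqref{eq:gap}, we have $W(t_0)\le V(x_p(t_0))+C\eps<\bar V$ for small $\eps$, uniformly in $\Psi$. Step~4 of the proof of Theorem~\ref{thm:main} applies from $t_0$ on. The solution thus stays in the region of Steps 1--3 for all $t\ge0$, and \eqref{eq:equiv} and \eqref{eq:Wdecay} give the estimate.
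\end{proof}

Consider the Duffing oscillator $\dot q=p$, $\dot p=-q-bq^3+u$ with $b\ge0$, which is the example of \cite{PGS}. Its energy $H=\frac12(p^2+q^2)+\frac b4q^4$ is strongly convex. For $u=0$, the condition $p\equiv0$ forces $q=0$, also in the linearization. So part (b) applies on every bounded set of initial states, with one horizon and one optimizer speed for all weights $\alpha\in[0,\alpha_0]$ and for the relay $u\in\{-1,1\}$.

\subsection{Linear plants and long horizons}
For linear drift, passivity can be replaced by the cost controllability condition of MPC without terminal ingredients. The first half of the following proof is the standard argument of that theory \cite{GP,RA}.

\begin{lem}\label{lem:long}
Let Assumption~\ref{ass:data} hold with $f$ linear. Suppose that the value functions of all horizons are bounded by $\Gamma\ell$ on $\calB_\varrho$. Then for $T\ge1$ and $x_0\in\calB_\varrho$,
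\[
\ell(x^\star(T))\le\Gamma\Big(1+\frac{2aLe^a}\mu\Big)e^{-\mu(T-1)/(\Gamma L)}\,\ell(x_0).
\]
\end{lem}

\begin{proof}
Let $\varphi(\tau)$ be the cost of $(x^\star,v^\star)$ on $[\tau,T]$. If $x^\star(\tau)\in\calB_\varrho$, Bellman's principle gives $\varphi(\tau)\le\Gamma\ell(x^\star(\tau))$. Otherwise $\varphi(\tau)\le\varphi(0)\le\Gamma L\varrho^2/2\le\frac{\Gamma L}\mu\ell(x^\star(\tau))$. Since $\varphi'\le-\ell(x^\star)$, it follows that
\[
\varphi(T-1)\le\Gamma e^{-\mu(T-1)/(\Gamma L)}\ell(x_0).
\]
As $h$ is constant and $\Psi\ge0$, we have $\ell(x^\star(T))=-h\le\ell(x^\star)+a|\lambda^\star||x^\star|$ at every $\tau$. On $[T-1,T]$, Gronwall's lemma gives $|\lambda^\star|\le Le^a\|x^\star\|_{L^2(T-1,T)}$. Integrating over this interval yields $\ell(x^\star(T))\le(1+2aLe^a/\mu)\varphi(T-1)$.
\end{proof}

Let $f(x)=Ax$ with $(A,B)$ stabilizable. A stabilizing linear feedback gives the hypothesis with one $\Gamma$ for all $\Psi\in\frakA$, for small $\varrho$, and for $\varrho=\infty$ if $u_0=\infty$. Then $\beta\to1$ as $T\to\infty$. Given $\eta>0$, choose $T$ large, then $\nu$ small, then $\eps$ small. For $d=0$ and initial states with $r(0)=0$ that satisfy \eqref{eq:init}, estimate \eqref{eq:cost} bounds the relaxed closed-loop cost by
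\[
(1+\eta)V(x_p(0))+\eta|x_p(0)|^2 .
\]
In the case \eqref{eq:Psi}, $V$ does not exceed the optimal infinite-horizon cost of the original, possibly mixed-integer, problem.

\subsection{Two counterexamples}
Both examples have $n=1$ and $\ell(x)=\frac12x^2$.

\emph{A convergence rate alone is not enough.} Let $f=0$ and $\Psi(\xi)=\xi^2/(2\alpha)$ with $0<\alpha\le1$. Then $\lambda_0^\star=-Px_0$ with $P=\sqrt\alpha\tanh(T/\sqrt\alpha)\le1$, and $x^\star(T)=x_0/\cosh(T/\sqrt\alpha)$. Assumption~\ref{ass:decay} holds uniformly in $\alpha$, and our loop is stable for all $\eps$ and $\alpha$.

Replace the optimizer by $(1+\eps\frac{\mathrm d}{\mathrm dt})^2\lambda_0=-Px_p$. This system also converges exponentially to $\lambda_0^\star$, uniformly in $\alpha$. The closed loop now has the characteristic polynomial $s(1+\eps s)^2+P/\alpha$, which is unstable if $\eps P/\alpha>2$. For every $\eps>0$ this happens once $\alpha$ is small. Hence Theorem~\ref{thm:main} cannot be derived from the convergence rate of the optimizer and the Lipschitz continuity of $\lambda^\star$ alone.

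\emph{A drift can force a speed condition.} Let $f(x)=x$ and $\Psi(\xi)=\frac12\xi^2$. By Lemma~\ref{lem:long}, Assumption~\ref{ass:decay} holds globally for large $T$. Here $\partial\Phi$ is a nonnegative self-adjoint operator, so $G(s)\coloneqq\iota^*(s+\partial\Phi)^{-1}\iota$ is continuous and lies in $(0,1/s]$ for $s>0$. The loop has a solution proportional to $e^{st}$ whenever $s-1+G(\eps s)=0$. The left-hand side is positive at $s=1$, and negative at $s=\frac12$ if $\eps>4$. The loop is therefore unstable for $\eps>4$.

\section{Conclusion}

We interconnected a plant with the dual gradient flow of its optimal control problem and showed that the actuator is a lossless element of the loop. Under a decay condition on optimal predictions, one optimizer speed gives exponential stability and a cost bound for all actuators that share the decay constant, including those with discontinuous feedback laws. For observable pHs with strongly convex energy as state cost, the decay condition follows from passivity and a minimal control authority.

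The results concern the continuous-time flow with additive inputs and without state constraints. For nonlinear drift they are restricted to a ball on which the dual problem is exact. We do not know whether the primal-dual flow of \cite{PGS}, with a positive time constant for the primal variable, also admits a threshold that is independent of the actuator.

\end{document}
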